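# Local Stability and Collapse of Score Distillation with a Small Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution matching distillation (DMD) trains a generator on the difference between the scores of a teacher and of a simultaneously trained critic. Its instability is usually treated by updating the critic faster, and its collapse under a teacher stronger than the critic has been posed as an open theoretical question. We write the critic's problem as a Wasserstein GAN with a quadratic penalty on a generator-dependent measure, and use this form to decide which distillation rules are locally stable. The Wasserstein rule converges locally at every learning-rate ratio, however small the critic, provided the critic is parametrized as a correction to the teacher. To first order, no other rule has this property. In particular, DMD lacks it for every compactly supported teacher other than a point mass. We also prove that improving the teacher alone can make DMD collapse, and that even a universal kernel critic can leave DMD unstable at every ratio.

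## 1 Introduction

Diffusion models need many network evaluations per sample, so they are often distilled into fast generators. Variational score distillation [15], Diff-Instruct [10] and DMD [17] share one recipe. A critic learns the score of the noised generator distribution, while the generator moves along the difference between the teacher's score and the critic's.

This recipe is often unstable. Yin et al. [18] attributed the problem to a lagging critic and adopted a two time-scale update rule [6]. Wu et al. [16] then found that enlarging the teacher while keeping the critic fixed can make training collapse. They left the explanation as an open theoretical question, and proposed the search for methods that are safe with a lightweight critic.

A second family includes score identity distillation (SiD) [19] and score implicit matching [11]. It has a min–max formulation [3, 8], related to learned Stein discrepancies [2]. Both families are justified by computing the generator's gradient at an exact critic. We know of no earlier stability theorem for either with a restricted critic trained at finite speed.

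For GANs, such theorems come from the Jacobian of the training dynamics [13, 14]. Kim, Park and Hwang [7] treated a Wasserstein GAN whose gradient penalty is integrated against a general measure depending on the parameters. Their key observation is that the derivative of this measure multiplies an integrand that vanishes at equilibrium. The measure therefore contributes only damping.

We carry that observation over to distillation, where the penalty measure is the noised generator distribution. Our contributions are the following.

- We exhibit a model in which DMD preserves the data distribution under a weak teacher, but collapses it to two points under the exact teacher, at every learning-rate ratio.
- We prove that one generator rule is locally convergent at every ratio and with arbitrarily small critics. We show that it is unique to first order.
- We determine what a faster critic can do for DMD. With a sufficiently rich finite-dimensional critic, an explicit ratio suffices, and for scalar generators we find the exact worst-case threshold. With a Gaussian kernel critic and an unconstrained generator, no ratio need suffice.

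All results concern population gradients and generators that can represent the data distribution.

## 2 Preliminaries

We first fix the notation and differentiate the penalty measure. We then write distillation as a dynamic system.

### 2.1 Notations and Preliminaries Regarding the Noised Measure

The teacher's distribution on $\mathbb R^d$ is $p_d$. The generator outputs $x=G_\theta(z)$, with law $p_\theta$. A noised sample is $y=x+\sigma\varepsilon$, where $\varepsilon\sim N(0,I)$, $\sigma\sim\pi$ and $z$ are independent. The probability measure $\pi$ has compact support in $(0,\infty)$ and includes the critic's loss weights. We write $\varphi_\sigma$ for the density of $\sigma\varepsilon$, $\mu_\theta$ for the law of $(y,\sigma)$, and $s_\theta=\nabla_y\log(p_\theta*\varphi_\sigma)$.

The teacher's score is $s_d=(m-y)/\sigma^2$, where $m(y,\sigma)$ is the posterior mean of $x$ under $p_d$. We write the critic as $s_d+e_\psi$ and call $e_\psi$ its *residual*.

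The measure $p_\theta$ may be singular and have no weak derivative. After noising, the derivative can be placed on the Gaussian density:
$$\nabla_\theta\,\mathbb E_{\mu_\theta}[f]=\mathbb E\big[f(y,\sigma)\,\partial_\theta G^\top\varepsilon/\sigma\big].\tag{1}$$

**Definition 1.** A system is *locally convergent* at an equilibrium if that point is Lyapunov stable and every trajectory starting near it converges to an equilibrium.

### 2.2 Problem Setting as a Dynamic System

The critic minimizes $\frac12\mathbb E|s_d+e_\psi+\varepsilon/\sigma|^2$. For a residual $e$, define the discriminator
$$D_e(x)=\mathbb E_{\sigma,\varepsilon}\big[e(y,\sigma)\cdot(m(y,\sigma)-x)/\sigma^2\big].$$
We have $\mathbb E_{p_d}[D_e]=0$ and $s_d+\varepsilon/\sigma=(m-x)/\sigma^2$. Hence the critic maximizes
$$\begin{aligned}\mathcal L(\psi,\theta)&=\mathbb E_{p_d}[D_{e_\psi}]-\mathbb E_{p_\theta}[D_{e_\psi}]-\tfrac12\mathbb E_{\mu_\theta}|e_\psi|^2\\&=\mathbb E_{\mu_\theta}\big[e_\psi\cdot(s_\theta-s_d)-\tfrac12|e_\psi|^2\big].\end{aligned}\tag{2}$$
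This is the objective of [8], arranged in the form studied in [7], with penalty measure $\mu_\theta$.

**Definition 2.** A *generator rule* is a linear map $T$ from residuals to smooth vector fields on $\mathbb R^d$. Its system at learning-rate ratio $\alpha>0$ is
$$\dot\psi=\alpha\nabla_\psi\mathcal L,\qquad \dot\theta=-\mathbb E\big[\partial_\theta G^\top(Te_\psi)(x)\big]+r(\psi,\theta).\tag{3}$$
When $e_0=0$, we allow any $C^2$ remainder $r=O(|\psi|^2)$. Otherwise $r=0$.

DMD has $r=0$ and a continuous weight $w>0$:
$$T_{\rm DMD}\,e(x)=\mathbb E_{\sigma,\varepsilon}[w(\sigma)e(y,\sigma)].$$
The *Wasserstein rule* moves samples up the gradient of $D_e$. Differentiating the Gaussian density as in (1) gives
$$T_We(x):=-\nabla D_e(x)=\mathbb E_{\sigma,\varepsilon}\Big[\frac{e}{\sigma^2}+\frac{(x-m)\cdot e}{\sigma^3}\,\varepsilon\Big].\tag{4}$$

SiD with coefficient $\beta$ uses this rule, with $r=\beta\nabla_\theta\mathbb E_{\mu_\theta}|e_\psi|^2$, provided both players weight the noise levels equally. By (1), this remainder is $O(|\psi|^2)$. We omit the sample-dependent normalizations used in implementations.

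## 3 Toy Examples

In this section there is one noise level and $w=1$. The first example isolates the effect of improving the teacher.

**Definition 3 (Two-mode model).** The generator is $x=b\eta+az$, where $\eta$ is a uniform sign and $z\sim N(0,1)$. The data distribution is given by $(a,b)=(\tau,1)$, with $\tau>0$. The critic is $y\mapsto-\psi y$. The *exact teacher* is the score of the noised data. The *weak teacher* is its best linear approximation, $-y/(1+\tau^2+\sigma^2)$.

**Lemma 1.** *Run DMD on the two-mode model with any $\alpha>0$, from any $a_0,b_0>0$ and $\psi_0\in\mathbb R$.*

- *Under the weak teacher, $a_t/b_t$ is constant, and the data distribution with its fitted critic is an equilibrium.*
- *Under the exact teacher, $a_t\to0$ exponentially, while $b_t$ stays in a compact subset of $(0,\infty)$.*

The exact teacher pulls samples toward its modes, and the linear critic cannot supply the matching repulsion. A similar obstruction applies to every critic class that misses the teacher.

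**Lemma 2.** *Suppose that $e$ has polynomial growth and is not zero almost everywhere. Any distribution whose samples are at rest under $T_{\rm DMD}\,e$ is concentrated on a Lebesgue null set.*

One can put the teacher into the critic class by training only a correction to it. The next example shows that this does not suffice.

**Lemma 3.** *Let $p_d=N(0,1)$, $\sigma=1$, $G_\theta(z)=\theta+(1+\theta)z$ with $z\sim N(0,1)$, and $e_\psi(y)=\psi(1-3y/4)$. For every $\alpha>0$, the origin is a saddle for DMD and is exponentially stable for the Wasserstein rule.*

## 4 Main Convergence Theorems

Section 4.1 states the assumptions. Section 4.2 classifies the stable rules, and Section 4.3 examines faster critics. The proofs are in the appendices.

### 4.1 Assumptions

The first assumption says that the generator can reproduce the teacher. It allows discrete distributions and distributions on manifolds.

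**Assumption 1.** $p_{\theta^*}=p_d$. Near $\theta^*$, the generator is $C^3$ in $\theta$, and it is bounded together with these derivatives, uniformly in $z$.

Let $\mathcal H=L^2(\mu_{\theta^*};\mathbb R^d)$. At $(0,\theta^*)$, define three linear maps from the parameter spaces into $\mathcal H$:
$$U=\partial_\psi e_\psi,\qquad A=\partial_\theta s_\theta,\qquad V=w(\sigma)\,\mathbb E[\partial_\theta G\mid y,\sigma].$$
Put $Q=U^*U$ and $R=U^*A$.

The second assumption says that the critic contains the teacher and has no redundant parameter. It holds for any linearly independent features of polynomial growth added to the frozen teacher, even a single one.

**Assumption 2.** $e_0=0$. Near $0$, the residual is $C^3$ in $\psi$, and it is bounded together with these derivatives by a polynomial in $|y|$. The smallest eigenvalue $q$ of $Q$ is positive.

The third assumption replaces the usual requirement that the equilibria form a manifold.

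**Assumption 3.** For some $\gamma\in[\frac12,1)$, we have $|\mathcal L|^\gamma\le C|\nabla\mathcal L|$ near $(0,\theta^*)$.

This is Łojasiewicz's inequality, which holds near a zero of any real-analytic function [9]. For example, it holds when $e_\psi$ is linear in $\psi$ and $G_\theta(z)$ has a uniformly bounded holomorphic extension near $\theta^*$. It also holds whenever $R$ is injective.

The last assumption is used only in Theorem 3. It says that the critic can follow the generator's score to first order.

**Assumption 4.** $A$ is injective and $\operatorname{range}A\subset\operatorname{range}U$.

### 4.2 Main Convergence Theorem and Its Converse

**Theorem 1.** *Under Assumptions 1–3, the Wasserstein rule is locally convergent at $(0,\theta^*)$ for every $\alpha>0$. The same holds for simultaneous gradient steps of sufficiently small constant size. For starting points close enough to the equilibrium:*

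1. *The limit has the form $(0,\theta_\infty)$, with $\nabla_\psi\mathcal L(0,\theta_\infty)=0$.*
2. *If $s_\theta-s_d=e_{\psi(\theta)}$ near $\theta^*$, where $\psi(\theta)\to0$ as $\theta\to\theta^*$, then $p_{\theta_\infty}=p_d$.*
3. *If $R$ is injective, then $\theta_\infty=\theta^*$ and convergence is exponential.*

A small critic may leave some errors uncorrected under this rule. It cannot drive a nearly correct generator away from the teacher.

**Theorem 2.** *Let $p_d$ have compact support, and let $T$ be a generator rule. One of the following holds.*

- *There is $c\ge0$ such that $Tu=c\,T_Wu$ on $\operatorname{supp}p_d$ for all smooth compactly supported $u$.*
- *There are a one-parameter generator and a one-parameter critic, satisfying Assumptions 1–3, for which the teacher is a saddle at every $\alpha>0$. It remains unstable if the critic is optimized exactly at all times.*

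*For DMD, the first alternative holds exactly when $p_d$ is a point mass and $\sigma^2w(\sigma)$ is constant on $\operatorname{supp}\pi$. For rule (4) with an extra weight $w(\sigma)$, it holds exactly when $w$ is constant on $\operatorname{supp}\pi$.*

Both proofs begin by cancelling the derivative of the penalty measure. This leaves the Jacobian
$$J=\begin{bmatrix}-\alpha Q&\alpha R\\-R_T^\top&0\end{bmatrix},\qquad R_T^\top=\mathbb E\big[\partial_\theta G^\top\,(TU)(x)\big].\tag{5}$$
The Wasserstein rule has $R_T=R$, which is the damped skew structure of [7]. We use that structure to build a Lyapunov function that also works when $R$ is degenerate. For the converse, we choose a model in which $R_T$ and $R$ have opposite signs.

### 4.3 The Two Time-Scale Update Rule

DMD has $R_T=U^*V$. When the critic is rich enough, speed compensates for the mismatch between $V$ and $A$.

**Theorem 3.** *Under Assumptions 1, 2 and 4, DMD is locally exponentially stable if $\alpha q>\|A\|\|V\|$. If $\theta$ is scalar, it suffices that*
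$$\alpha q>\kappa:=\tfrac12\big(\|A\|\|V\|-\langle A,V\rangle\big).$$
*This threshold is exact. Whenever $0<\alpha q<\kappa$, some two-parameter critic satisfying Assumptions 2 and 4, with this $q$, makes DMD unstable.*

The unstable critics in Theorems 2 and 3 are chosen adversarially. We now show that instability also occurs with a standard universal critic.

Work on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ with normalized Lebesgue measure, one noise level and $w=1$. Every sample is a free parameter: $G(z)=z+\xi(z)$ with $z\sim p_d$, trained by its $L^2(p_d)$ gradient. The residual is trained by its gradient in the reproducing kernel Hilbert space $\mathcal K$ of the periodic Gaussian kernel of bandwidth $\ell$. This space is dense in $C(\mathbb T)$.

Let $H$ and $K$ be the convolutions with Fourier multipliers
$$h_j=e^{-\sigma^2j^2/2},\qquad k_j=e^{-\ell^2j^2/2}.$$
If $P_\xi$ is the noised generator density, DMD reads
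$$\dot\xi(z)=-(He)(z+\xi(z)),\qquad \dot e=\alpha K\big[P_\xi'-P_\xi(s_d+e)\big].\tag{6}$$

**Theorem 4.** *Let the density $p_d$ be a positive trigonometric polynomial of period $2\pi/3$, with $\int s_d^3\ne0$. Let $\ell>\sqrt2\,\sigma$. For every $\alpha>0$, the linearization of (6) at zero has infinitely many eigenvalues with positive real part. The teacher is unstable in $C(\mathbb T)\times\mathcal K$.*

An example is $Hp_d=1+\delta(\cos3y+\sin6y)$ with small $\delta\ne0$, for which $\int s_d^3=-\frac{81}2\delta^3+O(\delta^4)$. The growing modes are high-frequency waves that travel around the circle. Their growth rates tend to zero rapidly with frequency, so the theorem makes no claim of fast divergence.

By contrast, descent on $\mathcal L$ linearizes to $\dot e=\alpha(R\xi-Qe)$, $\dot\xi=-R^*e$. This system has no growing mode, because $\|e\|_{\mathcal K}^2/\alpha+\|\xi\|_{L^2(p_d)}^2$ is nonincreasing.

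## 5 Comparison with Reported Experiments

We ran no experiments. Table 1 summarizes the results for comparison with published observations.

*Table 1: Behavior of the two rules, under the hypotheses of the results cited.*

| Critic | DMD | Wasserstein rule |
|---|---|---|
| Misses the teacher | Can collapse at every ratio (Lemma 1) | Not analyzed |
| Contains the teacher | Can have a saddle at every ratio (Theorem 2) | Locally convergent at every ratio |
| Also satisfies Assumption 4 | Stable above a threshold (Theorem 3) | Exponentially stable at every ratio |
| Gaussian kernel, free samples | Can be unstable at every ratio (Theorem 4) | No growing mode |

In [16], every observed collapse involved a critic smaller than the teacher, and warming up that critic did not prevent it. Small adapters on the frozen teacher outperformed a separate small critic. These findings are consistent with Lemmas 1 and 2. The success of faster critic updates in [18] is consistent with Theorem 3.

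Theorems 1 and 2 give a recipe for a lightweight critic: train a correction to the frozen teacher, use rule (4), and give both players the same noise weights. Formula (4) requires no backpropagation through either score network, although its sampling variance may be large in high dimension.

## 6 Conclusion

Treating the noised generator distribution as a penalty measure identifies the one distillation rule that is locally stable regardless of critic size and learning-rate ratio. It also exposes three failures of DMD that a faster critic cannot repair: collapse when the critic misses the teacher, saddles when it misses the generator's score variation, and growing waves under a universal kernel critic. Stochastic gradients and generators far from realizability remain to be studied.

## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
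2. W. Grathwohl et al. Learning the Stein discrepancy for training and evaluating energy-based models without sampling. *ICML*, 2020.
3. N. Gushchin et al. Inverse bridge matching distillation. *ICML*, 2025.
4. A. Haraux, M. A. Jendoubi. Convergence of solutions of second-order gradient-like systems with analytic nonlinearities. *J. Differential Equations* 144, 1998.
5. D. Henry. *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.
6. M. Heusel et al. GANs trained by a two time-scale update rule converge to a local Nash equilibrium. *NeurIPS*, 2017.
7. C. Kim, S. Park, H. J. Hwang. Local stability and performance of simple gradient penalty $\mu$-Wasserstein GAN. arXiv:1810.02528, 2018.
8. N. Kornilov et al. Universal inverse distillation for matching models with real-data supervision (no GANs). arXiv:2509.22459, 2025.
9. S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.
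10. W. Luo et al. Diff-Instruct: A universal approach for transferring knowledge from pre-trained diffusion models. *NeurIPS*, 2023.
11. W. Luo et al. One-step diffusion distillation through score implicit matching. arXiv:2410.16794, 2024.
12. L. Mescheder, S. Nowozin, A. Geiger. The numerics of GANs. *NeurIPS*, 2017.
13. L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.
14. V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. *NeurIPS*, 2017.
15. Z. Wang et al. ProlificDreamer: High-fidelity and diverse text-to-3D generation with variational score distillation. *NeurIPS*, 2023.
16. Z. Wu, X. Wang, Z. Geng, M. Cao, Z. Zhang, R. Zhang, E. Shechtman, R. Cao. A better critic matters for distribution matching distillation. arXiv:2610.42135, 2026.
17. T. Yin et al. One-step diffusion with distribution matching distillation. *CVPR*, 2024.
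18. T. Yin et al. Improved distribution matching distillation for fast image synthesis. arXiv:2405.14867, 2024.
19. M. Zhou et al. Score identity distillation: Exponentially fast distillation of pretrained diffusion models for one-step generation. *ICML*, 2024.

## Appendix A: Proofs of the Lemmas on Toy Examples

**Proof of Lemma 1.** Put $v=\tau^2+\sigma^2$ and $S=a^2+b^2+\sigma^2$. The critic obeys
$$\dot\psi=\alpha S(1/S-\psi).\tag{7}$$
Under the weak teacher, $\dot a/a=\dot b/b=\psi-1/(1+v)$. This proves the first claim.

The exact teacher is $s_d(y)=-y/v+f(y)$, where $f(y)=\tanh(y/v)/v$. Let $\varphi$ be the density of $N(0,a^2+\sigma^2)$, and put $F_a=f*\varphi$. Symmetry and Gaussian integration by parts give
$$\frac{\dot a}{a}=\psi-\frac1v+F_a'(b),\qquad \frac{\dot b}{b}=\psi-\frac1v+\frac{F_a(b)}b.$$
We have $F_a(0)=0$, and for $b>0$,
$$F_a''(b)=\int_0^\infty f''(y)\,[\varphi(b-y)-\varphi(b+y)]\,dy<0.$$
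Therefore
$$\frac d{dt}\log\frac ab=F_a'(b)-\frac{F_a(b)}b<0.\tag{8}$$

By (7), $|\psi|\le\max(|\psi_0|,\sigma^{-2})$. Also $0<F_a'\le v^{-2}$. Thus $\dot a/a$ and $\dot b/b$ are bounded, and the solution is global with $a,b>0$.

Choose $b_+$ with $b_+^{-2}+(vb_+)^{-1}<1/v$. While $b\ge b_+$, we have $1/S\le b_+^{-2}$ and $F_a(b)/b\le(vb_+)^{-1}$. After a time $t$ in this region, (7) gives $\psi\le b_+^{-2}+Ce^{-\alpha\sigma^2t}$. Hence $b$ decreases once a fixed time has passed. Since $\dot b/b$ is bounded, $b$ is bounded above.

By (8), $a\le(a_0/b_0)b$. We can therefore choose $b_->0$ such that $b\le b_-$ implies $S\le v_1:=\sigma^2+\tau^2/2<v$. After a time $t$ in this region, $\psi\ge1/v_1-Ce^{-\alpha\sigma^2t}$. Hence $b$ increases once a fixed time has passed, and $b$ is bounded away from zero.

The pair $(a,b)$ thus stays in a compact subset of $[0,\infty)\times(0,\infty)$. There the right side of (8) is at most some $-c<0$. It follows that $a_t\le Ce^{-ct}$. ∎

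**Proof of Lemma 2.** The field $T_{\rm DMD}\,e=\varphi_\sigma*e$ is real-analytic. It is not identically zero, because $e$ is a nonzero tempered distribution and the Fourier transform of $\varphi_\sigma$ has no zeros. Its zero set is therefore Lebesgue null. ∎

**Proof of Lemma 3.** Here $y\sim N(0,2)$ at equilibrium, $U=1-3y/4$, $A=(1+y)/2$ and $V=1+y/2$. Thus $Q=17/8$, $U^*A=-1/4$ and $U^*V=1/4$. All expectations in (3) are polynomials in the parameters, so the computation of (5) in Appendix B applies. The trace of $J$ is negative. Its determinant is $-\alpha/16$ for DMD and $\alpha/16$ for the Wasserstein rule. ∎

## Appendix B: Proof of the Main Convergence Theorem

The finite-length argument below follows Łojasiewicz's method, as developed for damped systems in [4] and for iterations in [1]. The squared gradient norm was used for games in [12].

**The Jacobian.** Write
$$\mathcal L=\mathbb E_{z,\sigma}\int\Big[\frac{e_\psi\cdot(G_\theta-m)}{\sigma^2}-\frac{|e_\psi|^2}2\Big]\varphi_\sigma(y-G_\theta)\,dy.$$
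Since $G_\theta$ and $m$ are bounded, dominated convergence shows that $\mathcal L$ is $C^3$. By (2),
$$\mathcal L(0,\theta)=0,\qquad \mathcal L(\psi,\theta^*)=-\tfrac12\|e_\psi\|_{\mathcal H}^2,\qquad \nabla_\psi\mathcal L(0,\theta)=\mathbb E_{\mu_\theta}[U^\top(s_\theta-s_d)].$$
When the last expression is differentiated at $\theta^*$, the derivative of $\mu_\theta$ multiplies $s_{\theta^*}-s_d=0$. So at $\omega^*=(0,\theta^*)$,
$$\nabla\mathcal L=0,\qquad \mathcal L_{\psi\psi}=-Q,\qquad \mathcal L_{\psi\theta}=R,\qquad \mathcal L_{\theta\theta}=0.$$
The generator's velocity vanishes whenever $\psi=0$, which gives (5).

Put $g=(g_\psi,g_\theta)=\nabla\mathcal L$. By (1), the $\theta$-gradient of the penalty is $O(|\psi|^2)$. The Wasserstein system is therefore
$$\dot\psi=\alpha g_\psi,\qquad \dot\theta=-g_\theta+O(|\psi|^2).$$
In particular, $R_T=R$ for this rule.

**The remainder is negligible.** Work in a ball around $\omega^*$ on which $\mathcal L_{\psi\psi}\preceq-\frac q2I$. Concavity and $\mathcal L(0,\theta)=0$ give
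$$\tfrac q4|\psi|^2\le\mathcal L-\psi\cdot g_\psi.\tag{9}$$
Completing the square yields $\mathcal L\ge-|g_\psi|^2/q$. Assumption 3 gives $|\mathcal L|\le C|g|^{1/\gamma}$, so (9) also yields
$$|\psi|^2\le o(1)\,|g|\quad\text{as }(\psi,\theta)\to\omega^*.\tag{10}$$

**A Lyapunov function.** Let $W=\frac12(\alpha|g_\psi|^2+|g_\theta|^2)$. Its derivative contains the two terms $\pm\alpha g_\psi^\top\mathcal L_{\psi\theta}g_\theta$, which cancel. Using (10) and $\mathcal L_{\theta\theta}=o(1)$, we obtain
$$\dot W\le-\tfrac{\alpha^2q}2|g_\psi|^2+o(1)|g|^2,\qquad \dot{\mathcal L}=\alpha|g_\psi|^2-|g_\theta|^2+o(1)|g|^2.$$
Set $E=\mathcal L+4W/(\alpha q)$. On a smaller ball,
$$E\ge c|g|^2,\qquad \dot E\le-c|g|^2,\qquad E^\gamma\le C|g|.\tag{11}$$
The last bound follows from $E\le|\mathcal L|+C|g|^2$ and $\gamma\ge\frac12$.

**Convergence.** Write $\omega=(\psi,\theta)$. A point with $E=0$ is an equilibrium, by (10) and (11). While $E>0$,
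$$-\frac d{dt}E^{1-\gamma}\ge c|g|\ge c'|\dot\omega|.$$
The trajectory thus has length at most $CE(\omega_0)^{1-\gamma}$ before leaving the ball. This bound tends to zero as $\omega_0\to\omega^*$. Nearby trajectories therefore never leave, stay arbitrarily close to $\omega^*$, and converge. Since $\int|g|\,dt<\infty$, the limit has $g=0$, and (10) gives $\psi=0$. This proves local convergence and claim 1.

For a sufficiently small step size $h$, Taylor's formula gives $E_{k+1}\le E_k-ch|g_k|^2$. By concavity of $t^{1-\gamma}$,
$$E_k^{1-\gamma}-E_{k+1}^{1-\gamma}\ge c'h|g_k|\ge c''|\omega_{k+1}-\omega_k|,$$
and the same argument applies.

For claim 2, concavity and claim 1 show that $0$ maximizes $\mathcal L(\cdot,\theta_\infty)$ in the ball. Hence
$$0\ge\mathcal L(\psi(\theta_\infty),\theta_\infty)=\tfrac12\mathbb E_{\mu_{\theta_\infty}}|s_{\theta_\infty}-s_d|^2.$$
The noised densities thus agree at some noise level. Gaussian convolution is injective, so $p_{\theta_\infty}=p_d$.

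For claim 3, injectivity of $R$ makes the Hessian of $\mathcal L$ invertible. Then $|g|$ is comparable to $|\omega-\omega^*|$, and Assumption 3 holds with $\gamma=\frac12$. By (11), $E$ is comparable to $|\omega-\omega^*|^2$ and decays exponentially. ∎

## Appendix C: Proof of the Converse

**Proof of Theorem 2.** For smooth compactly supported fields $u(y,\sigma)$ and $v(x)$, take $z\sim p_d$, $G_\theta(z)=z+\theta v(z)$ and $e_\psi=\psi u$. Define the bilinear forms
$$B(u,v)=\mathbb E_{p_d}[v\cdot T_Wu],\qquad B_T(u,v)=\mathbb E_{p_d}[v\cdot Tu].$$
By (5), $\det J=\alpha BB_T$.

Suppose that $BB_T<0$ for some pair. Then $R=B\ne0$, so Assumptions 1–3 hold, and the equilibrium is a saddle for every $\alpha$. The optimal critic is $\psi=B\theta/Q+O(\theta^2)$. It gives $\dot\theta=-BB_T\theta/Q+O(\theta^2)$, which is also unstable.

Suppose instead that $BB_T\ge0$ for all pairs. By (4), $T_Wu(x)$ is the integral of $u$ against the continuous matrix kernel
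$$\sigma^{-2}\Big[I+\frac{(y-x)(x-m(y,\sigma))^\top}{\sigma^2}\Big]\varphi_\sigma(y-x),\tag{12}$$
with respect to $dy\,\pi(d\sigma)$. This kernel is nonzero at $y=x$, so we can choose $u_0,v_0$ with $B(u_0,v_0)=1$.

We use an elementary fact. If linear functionals $f\ne0$ and $g$ satisfy $fg\ge0$ everywhere, then $g=cf$ with $c\ge0$. Indeed, if $f(a_0)=1$ and $f(a)=0$, then $g(a_0+ta)\ge0$ for all real $t$, so $g(a)=0$.

This fact gives $B_T(\cdot,v_0)=cB(\cdot,v_0)$. For every $u$ with $B(u,v_0)\ne0$, it also gives $B_T(u,\cdot)=c(u)B(u,\cdot)$. Evaluating at $v_0$ shows that $c(u)=c$. Such $u$ span the space, so $B_T=cB$. As $v$ is arbitrary and the fields are continuous, $Tu=cT_Wu$ on $\operatorname{supp}p_d$.

DMD has kernel $w(\sigma)\varphi_\sigma(y-x)I$. The first alternative says that this equals $c$ times (12) for all $y$, all $x\in\operatorname{supp}p_d$ and all $\sigma\in\operatorname{supp}\pi$. Setting $y=x$ gives $w=c/\sigma^2$, so $c>0$. The remaining term then forces $m(y,\sigma)=x$ for all $y\ne x$. Hence the support is a single point. Conversely, for a point mass that term vanishes.

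Finally, the reweighted rule (4) has kernel $w(\sigma)$ times (12). Setting $y=x$ shows that proportionality is equivalent to $w=c$ on $\operatorname{supp}\pi$. ∎

## Appendix D: Proof of the Threshold for the Update Ratio

**Proof of Theorem 3.** Let $P=p_\theta*\varphi_\sigma$, with all quantities evaluated at $\theta^*$. Then $A=\nabla_y(\partial_\theta P/P)$ and $w\,\partial_\theta P=-\operatorname{div}(PV)$. Under Assumption 1, $V$ is bounded, while $\partial_\theta P/P$ and $A$ grow at most linearly. Integration by parts gives
$$F:=V^*A=\mathbb E_\sigma\Big[w\int\frac{\partial_\theta P\,\partial_\theta P^\top}{P}\,dy\Big].$$
This matrix is symmetric, and it is positive definite because $A$ is injective.

**The general bound.** Let $(\psi,\vartheta)$ be an eigenvector of $J$ with eigenvalue $\zeta$, where $\operatorname{Re}\zeta\ge0$. Put $\rho=U\psi-A\vartheta$, which lies in the range of $U$. The eigenvalue equations give
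$$(\zeta+F)\vartheta=-V^*\rho,\qquad (\zeta+\alpha UU^*)\rho=A\,\zeta(\zeta+F)^{-1}V^*\rho.$$
On this range $UU^*\succeq q$, and $\|\zeta(\zeta+F)^{-1}\|\le1$. Hence $\alpha q\|\rho\|\le\|A\|\|V\|\|\rho\|$. If $\alpha q>\|A\|\|V\|$, then $\rho$, $\vartheta$ and $\psi$ all vanish, a contradiction. So all eigenvalues have negative real part.

**The scalar bound.** Let $f_i$ be an orthonormal eigenbasis of $\alpha UU^*$ on its range, with eigenvalues $a_i\ge\alpha q$. Put $\nu_i=\langle V,f_i\rangle\langle f_i,A\rangle$. Eliminating $\psi$ shows that the eigenvalues of $J$ in the closed right half-plane are exactly the roots there of
$$\zeta+\sum_i\frac{\nu_ia_i}{\zeta+a_i}=0.\tag{13}$$
We have $\sum\nu_i=F>0$ and $\sum|\nu_i|\le\|A\|\|V\|$. Thus zero is not a root, and $\sum_{\nu_i<0}|\nu_i|\le\kappa$.

Suppose that $i\chi$ is a root, with $\chi\ne0$ real, and put $t_i=a_i^2/(a_i^2+\chi^2)$. The real and imaginary parts of (13) give $\sum\nu_it_i=0$ and $\sum\nu_it_i/a_i=1$. Therefore
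$$\alpha q\le\sum_{\nu_i>0}\nu_it_i=\sum_{\nu_i<0}|\nu_i|t_i\le\kappa.$$
No eigenvalue meets the imaginary axis while $\alpha>\kappa/q$. The system is stable for large $\alpha$, so continuity of the spectrum gives stability on this whole interval.

**Sharpness.** Let $0<\alpha q<\kappa$. Since $\kappa,F>0$, the vectors $V/\|V\|\pm A/\|A\|$ are nonzero. Their normalizations $f_\pm$ are orthonormal and span a plane containing $A$. Take
$$e_\psi=\psi_1\sqrt q\,f_++\psi_2\sqrt{q'}\,f_-,\qquad q'\ge q.$$
Then $\nu_+=F+\kappa$ and $\nu_-=-\kappa$. As $q'\to\infty$, the left side of (13) converges locally uniformly in the right half-plane to
$$\frac{\zeta^2+(\alpha q-\kappa)\zeta+\alpha qF}{\zeta+\alpha q}.$$
Both zeros of the numerator have positive real part. By Rouché's theorem, (13) has such a root for large $q'$. ∎

## Appendix E: Proof of Instability with a Kernel Critic

**Proof of Theorem 4.** Write $p=p_d$, $P=Hp$ and $s=P'/P$, and let $r_0$ be the degree of $p$. We work with Fourier coefficients and let $p,P,s$ act by multiplication. Put $N=\operatorname{diag}(j)$ and $M=is$. Constants below may depend on $\alpha$, but not on the frequency $n$.

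**The eigenvalue equation.** The linearization of (6) is
$$\dot\xi=-He,\qquad \dot e=-\alpha K\big[(\partial-s)\partial H(p\xi)+Pe\big].$$
For an eigenvalue $\zeta\ne0$, we have $\xi=-He/\zeta$ and
$$\zeta^2(\alpha K)^{-1}e+\zeta Pe+(N+M)NHpHe=0.\tag{14}$$
The frequencies of $p,P,s$ lie in $3\mathbb Z$. We may therefore restrict (14) to the frequencies $\Lambda=1+3\mathbb Z$. Fix a large positive $n\in\Lambda$. Since $-n\notin\Lambda$, this set splits into $\{n\}$ and
$$I=\{j\in\Lambda:|j|<n\},\qquad O=\{j\in\Lambda:|j|>n\}.$$

**Two Schur complements.** Multiplication by $p$ is Hermitian, with spectrum in $[\min p,\max p]$. Hence
$$\beta_n=p_{nn}-p_{nI}\,p_{II}^{-1}\,p_{In}$$
is real and lies in that interval.

The operator $N^{-1}M$ is compact on $\ell^2(\Lambda)$. If $(1+N^{-1}M)u=0$, then $u'=su$, so $u$ is a multiple of $P$. Its frequencies then force $u=0$. Thus $1+N^{-1}M$ is invertible. The finite sections $X=(N^{-1}M)_{II}$ converge in norm to $N^{-1}M$. Consequently $(1+X)^{-1}$ and $(N+M)_{II}^{-1}$ are uniformly bounded for large $n$.

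Since $\hat s(0)=0$, the second Schur complement is
$$\begin{aligned}S_n&=n-M_{nI}(N+M)_{II}^{-1}M_{In}\\&=n-M_{nI}\big[1-X+(1+X)^{-1}X^2\big]N^{-1}M_{In}.\end{aligned}$$
For $j\in\Lambda$ we have $1/|j|\le(1+|n-j|)/n$. Consider the norms $\|u\|_{(t)}=\sum_j(1+|n-j|)^t|u_j|$ for integers $t\ge0$. Since $s$ is smooth, $M$ and its sections are bounded in each of them, uniformly in $n$. Moreover, $\|N^{-1}u\|_{(t)}\le n^{-1}\|u\|_{(t+1)}$. The term containing $X^2$ has three factors $N^{-1}$, so it is $O(n^{-3})$. Therefore
$$S_n=n+\sum_{j\in I}\frac{|\hat s(n-j)|^2}{j}-i\sum_{j,l\in I}\frac{\hat s(n-j)\hat s(j-l)\hat s(l-n)}{jl}+O(n^{-3}).$$

The first sum is real and $O(1/n)$. In the second, put $a=n-j$ and $b=n-l$. Using $|1/j-1/n|\le a(1+a)/n^2$, the same bound for $l$, and the rapid decay of $\hat s$, this sum equals
$$n^{-2}\sum_{a,b>0}\hat s(a)\hat s(b-a)\hat s(-b)+O(n^{-3}).$$
Every triple of nonzero integers with sum zero has exactly one cyclic rotation whose first entry is positive and whose last entry is negative. The last series is therefore $\frac13\int s^3$. Setting $\lambda_n=\beta_nS_n$, we obtain
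$$cn\le|\lambda_n|\le Cn,\qquad \operatorname{Im}\lambda_n=-\frac{\beta_n}{3n^2}\int s^3+O(n^{-3}).$$

For large $n$, the disc $\mathbb D_n=\{|\lambda-\lambda_n|\le n^{-3}\}$ does not meet the real axis. On it, the principal square root
$$\zeta(\lambda)=\sqrt{-\alpha nk_nh_n^2\lambda}$$
is holomorphic and has positive real part. It remains to solve (14) for some $\lambda\in\mathbb D_n$.

**Rescaling.** Define
$$\Delta_j=\frac{jh_j}{nh_n},\qquad \Gamma_j=\frac{k_nh_n}{k_jh_j},\qquad Z=\frac{\zeta}{nh_n}PH^{-1}.$$
With $v=He$, equation (14) becomes
$$u=\Delta pv,\qquad (N+M)u=\lambda\Gamma v-Zv.\tag{15}$$
Since $|j^2-n^2|\ge|j|+n$ for $j\in I\cup O$,
$$|\Delta_j|^{-1}+\Gamma_j\le Ce^{-cn}\quad(j\in I),\qquad |\Delta_j|+|j|/\Gamma_j\le Ce^{-cn}\quad(j\in O).$$
The entries $Z_{jl}$ vanish unless $|j-l|\le r_0$. From $|\zeta|\le Cnh_n\sqrt{k_n}$, we get
$$|Z_{jl}|\le\frac{C\sqrt{k_n}}{h_{n+r_0}}\quad(|j|\le n),\qquad \frac{|Z_{jl}|}{\Gamma_j}\le\frac{C\sqrt{k_j}}{h_{|j|+r_0}}\quad(j\in O).$$
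Both bounds are $O(e^{-cn})$, uniformly in $j$, because $\ell^2>2\sigma^2$.

**Reduction to one equation.** Normalize $v_n=1$, and set aside row $n$ of the second equation in (15). The remaining equations are
$$\begin{aligned}
(pv)_j&=u_j/\Delta_j, & ((N+M)u)_j&=\lambda\Gamma_jv_j-(Zv)_j &&(j\in I),\\
v_n&=1, & u_n-(pv)_n&=0,\\
v_j&=\frac{((N+M)u+Zv)_j}{\lambda\Gamma_j},\quad & u_j&=\Delta_j(pv)_j &&(j\in O).
\end{aligned}$$
The left sides define an operator on $\ell^2(\Lambda)^2$ with uniformly bounded inverse. To invert it, first recover $v$ using $p_{II}^{-1}$, and then recover $u$ using $(N+M)_{II}^{-1}$.

Apart from the constant $1$, the right sides define an operator that is holomorphic in $\lambda$ and has norm $O(e^{-cn})$ on $\mathbb D_n$, after decreasing $c$. A Neumann series gives a holomorphic solution
$$(v,u)=(v^0,u^0)+O(e^{-cn}),$$
where $(v^0,u^0)$ solves the system with that small operator removed. By the definitions of the Schur complements, $u_n^0=\beta_n$ and $((N+M)u^0)_n=\lambda_n$.

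The row set aside now reads
$$\lambda=((N+M)u+Zv)_n=\lambda_n+O(ne^{-cn}).$$
The error is holomorphic and smaller than $n^{-3}$ on $\mathbb D_n$ for large $n$. Rouché's theorem provides a solution $\lambda\in\mathbb D_n$.

**The eigenvector.** Put $e=H^{-1}v$, which is nonzero. For fixed $n$, the equations on $O$ give
$$|e_j|\le C_nk_j\big(1+|j|+h_{|j|+r_0}^{-1}\big),$$
so $e\in L^2$. Equation (14) then gives $e\in K(L^2)\subset\mathcal K$, and $\xi=-He/\zeta$ is continuous. Thus $\zeta$ is an eigenvalue of the complexified linearization, with $\operatorname{Re}\zeta>0$. These eigenvalues tend to zero as $n\to\infty$, so infinitely many are distinct.

Finally, the vector field (6) is $C^2$ on $C(\mathbb T)\times\mathcal K$, because both kernels are smooth. An equilibrium of a $C^2$ vector field on a Banach space is unstable when the spectrum of its linearization meets the open right half-plane [5, Theorem 5.1.3]. ∎
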